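# Shared-SV: Free Cache Hits over Overlapping Partitions in Differentially-Private Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially-private (DP) cache saves budget in two ways. The sparse vector (SV) makes correct estimates free, and parallel composition charges a query only to the partitions it reads. The Turbo cache combines them by keeping one SV per time window, and pays to initialize each. We ask whether a single SV can serve all overlapping sets of partitions under pure DP, and we determine the price. With $T$ partitions, $k$ adaptive queries and at most $c$ misses per partition, the optimal additive error is

$$\Theta\!\left(\frac{\ln k}{\epsilon}\Big(c+\ln\big(2+T/\ln k\big)\Big)\right).$$

Earlier mechanisms with fine-grained charging need $\delta>0$, or incur a sampling error that grows with the data. Our technique also gives a pure-DP form of target charging for arbitrary DP subroutines. Finally, time windows are provably easier than arbitrary sets. For $k=T$ and $c=1$ they admit error $O(\ln T(\ln\ln T)^2/\epsilon)$, whereas arbitrary sets require $\Omega(\ln^2T/\epsilon)$.

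## 1 Introduction

A transit agency stores its ridership records in a DP database with one partition per week. It installs a cache that estimates each answer from past results and privately checks the estimate against the data. After some training, the estimates are all correct. The agency expects its privacy spending to stop, yet the budget keeps draining: every new range of weeks triggers a charge, even when the query is a cache hit.

The agency is imaginary, but this is how the tree-structured cache of Turbo [1] accounts for privacy. Turbo checks estimates with the sparse vector, which draws a secret threshold and then charges only for failed checks. A failure reveals something about the threshold, so it costs every partition that relies on that threshold. To keep charges local, Turbo initializes a separate SV for each window [1, Alg. 2]. There are about $T^2/2$ windows. If the data is also partitioned by place or age, far more sets of partitions can be queried.

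We therefore ask: *can one SV serve arbitrary overlapping sets of partitions under pure DP, with free hits and with each miss charged only to the partitions it reads?* Local charging is known to be possible under approximate DP [6–8]. Under pure DP, which Turbo uses, the closest result needs monotone queries and subsamples the data [9].

We propose *Shared-SV*, which does this without either restriction. Each partition holds a secret integer, its *flag*, and almost all flags are zero. The threshold of a check is raised by the flags of the partitions it reads. Because flags are rare, they add little error even when a query reads every partition. An interpolation argument shows that they still give pure DP.

We make three contributions. First, we prove that Shared-SV has the error stated in the abstract, and extend its privacy guarantee to arbitrary DP subroutines. Second, we prove a matching lower bound against all pure-DP mechanisms. Its $T$-dependent term is needed even to protect partitions that no miss ever reads. Third, we give *Window-SV*, which beats that lower bound on time windows and is within $O((\ln\ln T)^2)$ of optimal when $k\ge T$.

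## 2 Background

**Threat model.** A trusted engine holds the data. Untrusted analysts choose queries adaptively and see which ones hit. The partitions a query reads are public.

**Differential privacy.** An interactive mechanism is $\epsilon$-DP if, for every analyst, changing one row changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. Parallel composition [5] keeps a separate account for each partition.

**Sparse vector.** An SV [2–4] compares noisy query values with a noisy threshold. On an unpartitioned database it handles $k$ checks and $c$ failures with error $O(c\ln k/\epsilon)$. There are three direct ways to use it with partitions:

- One SV per set of partitions can charge a partition for up to $k$ initializations.
- One global SV charges every partition for up to $cT$ misses.
- Summing one Laplace threshold share per partition keeps charges local, but adds noise of order $\sqrt{|W|}/\epsilon$ to a check that reads the set $W$.

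## 3 Overview

### 3.1 Design Goals

- **(G1)** *Pure DP with local charges.* A partition pays one setup fee, and afterwards pays only for misses that read it.
- **(G2)** *Accuracy.* With high probability, all checks are decided correctly up to an additive error that does not depend on the number of rows.
- **(G3)** *Optimality.* No pure-DP mechanism achieves asymptotically smaller error.

### 3.2 Use Cases

**(1) Arbitrary sets of partitions** arise when data is split along several public attributes. Shared-SV meets all three goals here (§4.3).

**(2) Arbitrary DP subroutines** arise when the check is itself a DP algorithm with a default output, such as "no change" (§4.4).

**(3) Time windows** are Turbo's setting. Shared-SV applies to them, and Window-SV exploits their geometry to reduce the error further (§4.5).

## 4 Detailed Design

### 4.1 Notation

We write $x\sim_j x'$ if databases $x,x'$ differ in one row of partition $j\in[T]$. A *check* is a real function $f$ of the database together with a public *footprint* $a\in[0,1]^T$, such that

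$$|f(x)-f(x')|\le a_j\quad\text{whenever }x\sim_jx'.$$

A *set check* has $a=\mathbf 1_W$ for some $W\subseteq[T]$. It is a *window check* if $W$ is an interval. A cache uses

$$f(x)=|\text{count over }W-\text{estimate}|-\text{threshold}.$$

A *tester* answers each check with "hit" or "miss". For a transcript $o$, let $m_j(o)$ be the sum of $a_j$ over the missed checks. For set checks, this is the number of misses that read partition $j$. An analyst is *$c$-limited*, for an integer $c\ge1$, if it stops reading partition $j$ once $m_j=c$. The privacy accountant can enforce this from public information.

A tester is *$(A,\beta)$-accurate* for $k$ checks if, for every database and analyst, with probability at least $1-\beta$ all checks with $f(x)\le -A$ hit and all checks with $f(x)\ge A$ miss.

Let $A_{\rm set}$ be the infimum of the errors $A$ such that, for every row domain and all partition sizes, some tester is $\epsilon$-DP and $(A,1/4)$-accurate against $c$-limited analysts making $k$ set checks. Define $A_{\rm win}$ in the same way for window checks.

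Throughout, $\sigma(s)=1/(1+e^{-s})$ and $\kappa=1/(1-1/e)<1.59$. The law $\mathrm{Geom}(p)$ gives mass $(1-p)p^r$ to $r=0,1,\dots$

### 4.2 Running Example

Suppose the agency drops threshold noise altogether and declares a miss with probability $\sigma(\lambda f(x))$, independently for each check. An analyst repeats a check with $f(x)=0$ that reads week 7. If all $k$ repetitions hit, nothing is charged. But on a neighboring database with $f(x')=-1$, this transcript is about $e^{k\lambda/2}$ times more likely. Approximate DP absorbs this rare transcript into $\delta$. Pure DP must cover it.

Now give week 7 a flag that is nonzero with a small probability $p$ and raises the threshold of every check reading that week. After about $\ln(1/p)$ suspicious hits, the likeliest explanation is a raised flag, under either database. Further hits mostly reveal the flag's value, and the privacy loss stays at $O(\lambda\ln(1/p))$.

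### 4.3 Shared-SV

**Algorithm 1** (parameters $0<\lambda\le1/2$ and $0<p<1$).

1. Draw secret independent flags $z_1,\dots,z_T\sim\mathrm{Geom}(p)$. Charge each partition $\kappa\lambda\ln(1/p)$.
2. On a check $(f,a)$, answer "miss" with probability $\sigma(\lambda f(x)-a\cdot z)$, and "hit" otherwise.
3. On a miss, charge each partition $j$ the amount $(1+\kappa)\lambda a_j$.

The flags are never redrawn.

**Why rare flags suffice.** The classical SV proof offsets a changed row by raising the threshold. Here the smallest available raise is a whole step of $z_j$, which costs $\ln(1/p)$. That step is large enough to offset about $1/\lambda$ changed rows. Hölder's inequality lets us use a $\kappa\lambda$ fraction of the step and pay the same fraction of its cost (Lemma A.1).

**Guarantees.** **(G1)** On every transcript, the privacy loss of a row is at most the total charged to its partition (Thm. A.2). **(G2)** With $p=\min\{1/4,\ln(2k/\beta)/T\}$, the error is $8\ln(2k/\beta)/\lambda$ (Thm. A.3). **(G3)** The resulting tradeoff is optimal (§5).

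These upper bounds hold for any symmetric relations $\sim_j$. In particular, let the partitions be the values of a data domain $\mathcal X$, and let $\sim_j$ add or remove a row of value $j$. A linear query $q$ then has footprint $a_j=q(j)$. This gives the individually charged SV of [6] under pure DP, with additive error $O((c+\ln|\mathcal X|)\ln(k/\beta)/\epsilon)$.

### 4.4 Arbitrary DP Subroutines

In each round, the analyst now submits a set $W$ and an $\epsilon_0$-DP algorithm $M$ that reads only $W$. The algorithm has a countable output set with a default output $\bot$. Any other released output counts as a miss.

**Algorithm 2.** Draw independent flags from $\mathrm{Geom}(\beta/T)$. In each round, run $M(x)$. Release its output with probability $\exp(-\sum_{i\in W}z_i)$, and release $\bot$ otherwise.

**Guarantees.** **(G1)** For $\epsilon_0\le0.4$, partition $j$ has privacy loss at most $\epsilon_0(2.05\ln(T/\beta)+3.05\,m_j)$. **(G2)** With probability at least $1-\beta$, no output is ever altered (Thm. A.4).

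### 4.5 Window-SV

For windows, one might take threshold noise from a binary tree, so that all windows containing $j$ can be raised while all others stay fixed. Any noise with that property also releases prefix counts privately, which requires error $\Omega(\ln^2T)$ for fixed $\epsilon$ [16].

An SV needs less. Raising the threshold of a window that only ever hit does no harm. We can therefore raise large groups of windows around $j$, and cancel the raise only near misses that avoid $j$.

**Design.** Let $h=\lceil\log_2T\rceil$ and $R=\lceil\log_2h\rceil$. A window $W=[w_1,w_2]$ has *scale* $\ell=\lceil\log_2|W|\rceil$. For each *level* $r=0,\dots,R$, we round its endpoints to obtain a *cell*:

$$g_{\ell,r}=\max\{1,2^{\ell-2^r}\},\qquad \mathrm{cell}_r(W)=\big(\ell,\,r,\,\lfloor w_1/g_{\ell,r}\rfloor,\,\lfloor w_2/g_{\ell,r}\rfloor\big).$$

Each level refines the previous one, and a level-$R$ cell holds a single window.

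**Algorithm 3.** Draw one noise value $\xi_C$ for each cell $C$, jointly as specified in Thm. A.7. On a window check $(f,W)$, draw a fresh $\nu\sim\mathrm{Lap}(4c/\epsilon)$ and answer "miss" if and only if

$$f(x)+\nu>\sum_{r=0}^R\xi_{\mathrm{cell}_r(W)}.$$

The cell noise normally has doubly exponential tails, so its maximum over all cells is small. Such tails would violate pure DP. We repair this with flags again: each pattern of raises and cancellations has a rare flag that widens the noise on its cells.

**Guarantees.** Against $c$-limited analysts, Window-SV is $\epsilon$-DP. For constant $\beta$, its error is $O\big(c(\ln k+\ln T(\ln\ln T)^2)/\epsilon\big)$ (Thm. A.7).

## 5 Evaluation

Our evaluation is analytical. In Questions 1 and 2, assume $0<\epsilon\le1$, $T\ge16$ and $k\ge\max\{100,c^2,\log_2^2T\}$. All implied constants are absolute.

*Question 1: Is Shared-SV optimal?* Yes. Theorems A.3 and A.8 give

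$$A_{\rm set}=\Theta\!\left(\frac{\ln k}{\epsilon}\Big(c+\ln\big(2+T/\ln k\big)\Big)\right).$$

Local charging over arbitrary sets thus costs as much as about $\ln(T/\ln k)$ additional misses per partition.

*Question 2: Are windows easier?* Yes. Theorems A.7 and A.8 give

$$\Omega\!\left(\frac{c\ln k}{\epsilon}\right)\le A_{\rm win}\le O\!\left(\frac c\epsilon\Big(\ln k+\ln T(\ln\ln T)^2\Big)\right).$$

Once $\ln k\ge\ln T(\ln\ln T)^2$, the bounds match. Each partition then gets its own allowance of $c$ misses, at the error of a single unpartitioned SV. For $c=1$, arbitrary sets cost a further factor $\Theta(\ln(2+T/\ln k))$.

*Question 3: What changes in Turbo?* Let each partition have $n$ rows, let $(\alpha,\beta)$ be Turbo's per-query accuracy target, and put $\epsilon_1=4\ln(2/\beta)/(n\alpha)$. Turbo initializes the SV of window $W$ by charging $3\epsilon_1/|W|$ to each partition in $W$. Suppose all $T(T+1)/2$ windows are checked. Running Shared-SV with $\lambda=\epsilon_1$, $p=1/4$ and footprints $\mathbf 1_W/|W|$ gives:

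| | Turbo | Shared-SV |
|---|---|---|
| Average setup cost per partition | $1.5(T+1)\epsilon_1$ | $<2.2\epsilon_1$ |
| The same, at Turbo's $T=50$ | $76.5\epsilon_1$ | $<2.2\epsilon_1$ |
| SV cost of a miss on a window of length $L$ | $3\epsilon_1/L$ | $<2.6\epsilon_1/L$ |

At Turbo's default parameters, the per-query accuracy target is still met (Prop. A.9). The table covers only the SV's share of the budget. Since Turbo's tolerance grows with the window, the Laplace shares of §2 would also remove the factor $T$ here. Rare flags matter when the tolerance is small compared with $\sqrt{|W|}/\epsilon$.

## 6 Discussion

Shared-SV is cheap to run: its secret state is the list of nonzero flags, of expected length at most $\ln(2k/\beta)$ under Thm. A.3. We have not implemented it, and our analysis assumes exact arithmetic.

Window-SV is an asymptotic result. Its constants are large, and its sampler, as written, ranges over $T^{O(c)}$ flags. It also needs the limit $c$ in advance, because misses near a partition enter that partition's privacy proof.

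We leave open whether the $(\ln\ln T)^2$ factor is necessary. Our lower bound uses an adaptive analyst and $\delta=0$, so it does not settle the nonadaptive or approximate-DP cases.

## 7 Related Work

The closest works charge an SV to individual records. **ThresholdMonitor**, by Kaplan, Mansour and Stemmer [6], introduced this idea. **Target charging**, by Cohen and Lyu [7], sharpened it and covers general DP subroutines. Liu et al. [8] add Rényi and individual filters. All three give approximate DP. For $c=1$, the error in [6, 7] scales as $\ln(1/\delta)\ln k/\epsilon$. Shared-SV replaces $\ln(1/\delta)$ by $\ln T$ and has $\delta=0$.

**Subsampling** gives pure DP with individual charging, as shown by Ghazi et al. [9]. Their analysis requires queries that never decrease when a row is added, which the error of a cached estimate does not satisfy. Their sampling rate of about $\epsilon$ also perturbs a count $N$ by about $\sqrt{N/\epsilon}$. This suits the multiplicative guarantees they seek. To our knowledge, no earlier pure-DP mechanism for our problem has additive error polylogarithmic in $T$ and $k$ and independent of the data size. Concurrent parallel composition [12] justifies running separate SVs side by side, but each instance still pays its own setup.

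We build on several earlier ideas. Raising the threshold to preserve all hits is the classical SV argument [2–4]. A single hidden random rate is used for private testing in [10, 11], and Algorithm 2 can be seen as a partition-wise relative of those mechanisms. Zou [17] obtains pure DP for query release by smoothing the input and analyzing the whole transcript at once. Light-tailed or correlated noise is used to avoid union bounds in [13, 14, 18]. Our lower bounds use the packing method [15], and the $c\ln k$ term is standard. What we add is the interpolation over rare flags, the cell structure for windows, and the packing that forces the product $\ln k\cdot\ln T$.

## 8 Conclusion

Free hits and parallel composition are compatible under pure DP, for any overlapping sets of partitions. One rarely raised flag per partition is enough, and its logarithmic setup cost is optimal. For time windows, nearly all of that cost can be avoided.

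## References

1. K. Kostopoulou, P. Tholoniat, A. Cidon, R. Geambasu, M. Lécuyer. Turbo: Effective caching in differentially-private databases. SOSP 2023. Extended version, arXiv:2306.16163.
2. C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
3. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
4. M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. PVLDB 2017.
5. F. McSherry. Privacy integrated queries. SIGMOD 2009.
6. H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.
7. E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
8. P. Liu, A. Caulfield, M. Chen, R. Cummings, R. Geambasu, M. Lécuyer, P. Tholoniat. Adaptive target-charging with privacy filters and individual accounting. arXiv:2612.17559.
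9. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.
10. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS 2023.
11. A. Chaturvedi, M. Henzinger, J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601.
12. M. Henzinger, R. Safavi, S. Vadhan. Concurrent composition for differentially private continual mechanisms. arXiv:2411.03299.
13. T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.
14. Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817.
15. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
16. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
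17. Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
18. A. Ganesh, J. Zhao. Privately answering counting queries with generalized Gaussian mechanisms. FORC 2021.

## A Theorems and proofs

### A.1 Notation and interpolation

By conditioning on its coins, we may assume the analyst is deterministic. A finite transcript $o$ then determines all the checks asked. We write $P_x(o)$ for its probability on database $x$, and $\mathbf e_j$ for the $j$th unit vector.

**Lemma A.1 (Interpolation).** *Let $z$ have finitely many independent $\mathrm{Geom}(p)$ coordinates, and let $0<\theta<1$. Suppose that nonnegative functions $L,L'$ satisfy, for all $z$,*

$$L'(z)\le e^{B}\,L(z)^{1-\theta}L(z+\mathbf e_j)^\theta.\tag{1}$$

*Then $\mathbb E L'(z)\le e^{B}p^{-\theta}\,\mathbb EL(z)$.*

*Proof.* The mass function $\pi$ of $z$ satisfies $\pi(z)=\pi(z+\mathbf e_j)/p$. Hence $\mathbb EL(z+\mathbf e_j)\le\mathbb EL(z)/p$. By Hölder's inequality,

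$$\mathbb EL'\le e^B\,(\mathbb EL(z))^{1-\theta}\,(\mathbb EL(z+\mathbf e_j))^\theta\le e^Bp^{-\theta}\,\mathbb EL.\qquad\square$$

For a fixed $\theta$, inequality (1) is preserved under products, and the constants $B$ add. We can therefore verify it one factor at a time and pay $p^{-\theta}$ only once.

### A.2 Shared-SV

**Theorem A.2 (Privacy).** *For Algorithm 1, every $x\sim_jx'$ and every transcript $o$,*

$$P_{x'}(o)\le\exp\big(\kappa\lambda\ln(1/p)+(1+\kappa)\lambda\,m_j(o)\big)\,P_x(o).$$

*Proof.* Let $L(z)$ and $L'(z)$ be the probabilities of $o$ given $z$, on $x$ and $x'$ respectively. Both are products over checks. Put $\theta=\kappa\lambda<1$.

Fix a check, and let $s=\lambda f(x)-a\cdot z$ and $s'=\lambda f(x')-a\cdot z$. Then $|s-s'|\le\lambda a_j$. Replacing $z$ by $z+\mathbf e_j$ turns $s$ into $s-a_j$.

*Hits.* The log-probability of a hit is $-G(s)$, where $G(s)=\ln(1+e^s)$ and $G'=\sigma$. Since $G$ is increasing and convex,

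$$G(s)-G(s')\le\lambda a_j\,\sigma(s).$$

For $u\ge0$ we have $\sigma(s-u)\ge e^{-u}\sigma(s)$. Also $1-e^{-a_j}\ge a_j/\kappa$, by concavity on $[0,1]$. Therefore

$$G(s)-G(s-a_j)=\int_0^{a_j}\sigma(s-u)\,du\ge a_j\,\sigma(s)/\kappa.$$

Together these give $G(s)-G(s')\le\theta\,(G(s)-G(s-a_j))$. This is (1) with $B=0$.

*Misses.* The function $\ln\sigma$ is 1-Lipschitz, so

$$\ln\sigma(s')\le\ln\sigma(s)+\lambda a_j\le(1-\theta)\ln\sigma(s)+\theta\ln\sigma(s-a_j)+(\lambda+\theta)a_j.$$

This is (1) with $B=(1+\kappa)\lambda a_j$.

Multiply over the checks and apply Lemma A.1. $\square$

A cache also runs other DP steps, such as a Laplace answer after a miss. With fresh randomness, each contributes a likelihood factor that does not depend on $z$. That factor comes out of the expectation and adds its usual cost.

**Theorem A.3 (Accuracy).** *Let $\Lambda=\ln(2k/\beta)$ and $p=\min\{1/4,\Lambda/T\}$. Algorithm 1 is $(8\Lambda/\lambda,\beta)$-accurate for $k$ checks. Consequently, for $\epsilon\le1$, there is a tester that is $\epsilon$-DP against $c$-limited analysts and has error*

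$$\frac{8\Lambda}{\epsilon}\Big((1+\kappa)c+\kappa\ln\max\{4,T/\Lambda\}\Big).$$

*Proof.* For $p\le1/4$ we have $\mathbb Ee^{z_i}=(1-p)/(1-ep)\le e^{6p}$. Thus $Z=\sum_iz_i$ satisfies

$$\Pr[Z>7\Lambda]\le e^{6pT-7\Lambda}\le\beta/2.$$

Fix any $z$ with $Z\le7\Lambda$. Every footprint, however it is chosen, has $0\le a\cdot z\le7\Lambda$. Given the history, a check with $|f(x)|\ge8\Lambda/\lambda$ is then answered wrongly with probability at most $\sigma(-\Lambda)\le\beta/(2k)$. A union bound proves the first claim.

For the second, take $\lambda=\epsilon/((1+\kappa)c+\kappa\ln(1/p))\le1/2$ in Thm. A.2. $\square$

### A.3 Arbitrary DP subroutines

**Theorem A.4.** *Let $0<\epsilon_0\le0.4$ and $\theta=\epsilon_0/\ln(2-1/e)<2.05\,\epsilon_0$. For Algorithm 2, every $x\sim_jx'$ and every transcript $o$,*

$$P_{x'}(o)\le\exp\big(\theta\ln(T/\beta)+(\epsilon_0+\theta)\,m_j(o)\big)\,P_x(o).$$

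*With probability at least $1-\beta$, all outputs are released unaltered.*

*Proof.* All flags are zero with probability at least $1-\beta$, which gives the last claim. For privacy we verify (1) in each round. If $j\notin W$, it holds with equality and $B=0$. Otherwise let $u=\exp(-\sum_{i\in W}z_i)$. Raising $z_j$ replaces $u$ by $u/e$.

A non-default output $b$ has probability $u\Pr[M(x)=b]$, so (1) holds with $B=\epsilon_0+\theta$.

The default output has probability $1-uy$, where $y=\Pr[M(x)\ne\bot]$. Define $y'$ likewise for $x'$. Since $M$ is $\epsilon_0$-DP,

$$1-uy'=(1-u)+u(1-y')\le e^{\epsilon_0}(1-uy).$$

If $1-uy=0$, this already proves (1). Otherwise put $r=uy/(1-uy)$. From $y'\ge e^{-\epsilon_0}y$ we also get $(1-uy')/(1-uy)\le1+\epsilon_0r$. Hence

$$\ln\frac{1-uy'}{1-uy}\le\epsilon_0\min\{r,1\}\le\theta\ln(1+r/\kappa)=\theta\ln\frac{1-uy/e}{1-uy}.$$

The middle step holds because $\ln(1+r/\kappa)$ is increasing and concave, vanishes at $0$, and equals $\ln(2-1/e)$ at $1$. This is (1) with $B=0$. Lemma A.1 finishes the proof. $\square$

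### A.4 Window-SV

**Lemma A.5 (Light-tailed noise).** *Let $\mathcal C$ be finite. Let $\mathcal V\subseteq\{0,\pm1\}^{\mathcal C}$ be a nonempty family of vectors, each with at most $S$ nonzero entries. For $0<\eta\le1/2$ and $0<\beta<1$, there is a density $\varphi$ on $\mathbb R^{\mathcal C}$ such that:*

1. *For all $\xi$ and all $v\in\mathcal V$, $\ \varphi(\xi\pm v)\le\exp\big(4\eta\,(S+\ln(4|\mathcal V|/\beta))\big)\,\varphi(\xi)$.*
2. *With probability at least $1-\beta/2$, $\ \|\xi\|_\infty\le\eta^{-1}\ln(1+\ln(4|\mathcal C|/\beta))$.*

*Proof.* For $0<t\le1$, define the density

$$\varphi_t(u)=\tfrac12t\eta\,e^{\eta|u|}\exp\big(-t(e^{\eta|u|}-1)\big).$$

Under $\varphi_t$, the variable $Y=t(e^{\eta|u|}-1)$ is standard exponential.

Draw independent flags $z_v\sim\mathrm{Geom}(p)$ for $v\in\mathcal V$, with $p=\beta/(4|\mathcal V|)$. Given the flags, draw the coordinates $\xi_C$ independently from $\varphi_{t_C}$, where $t_C=\exp(-\sum_{v:v_C\ne0}z_v)$. Let $\varphi$ be the marginal density of $\xi$.

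All flags vanish with probability at least $1-\beta/4$. In that case every $t_C=1$, and a union bound over the exponential variables proves item 2.

For item 1, let $|u'-u|\le1$. Then

$$\ln\frac{\varphi_t(u')}{\varphi_t(u)}\le\eta+te^{\eta|u|}(1-e^{-\eta})\le2\eta+\eta Y,\qquad \ln\frac{\varphi_{t/e}(u)}{\varphi_t(u)}=-1+Y/\kappa.$$

With $\theta=\kappa\eta<1$, it follows that

$$\varphi_t(u')\le e^{(2+\kappa)\eta}\,\varphi_t(u)^{1-\theta}\,\varphi_{t/e}(u)^\theta.$$

Raising $z_v$ divides $t_C$ by $e$ exactly on the support of $v$. So the conditional densities at $\xi\pm v$ and at $\xi$ satisfy (1) for the flag $z_v$, with $B=(2+\kappa)\eta S$. Apply Lemma A.1. $\square$

We now define the family of shifts. Let $\mathcal C$ be the set of cells of §4.5, so $|\mathcal C|\le(R+1)T^2$. A cell *meets* $j$ if some window in it contains $j$. Let $U_j$ be the set of level-0 cells that meet $j$. Give a level-$r$ cell *weight* $2^r$, and put $H=c(h+1)$.

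Let $\mathcal V$ consist of all vectors $\mathbf 1_{U_j}-\mathbf 1_D$, where $j\in[T]$ and $D$ is a set of cells of positive level, each refining a cell of $U_j$, with total weight at most $8H$. Write $v(W)=\sum_rv_{\mathrm{cell}_r(W)}$.

**Lemma A.6 (Few shifts suffice).** *We have $|\mathcal V|\le e^{21H}$, and each $v\in\mathcal V$ has at most $13H$ nonzero entries. For every $j$ and every transcript of a $c$-limited analyst, some $v\in\mathcal V$ satisfies:*

- *$v(W)=1$ for every window containing $j$;*
- *$v(W)\ge0$ for every window;*
- *$v(W)=0$ for every missed window not containing $j$.*

*Proof. Counting.* Among scale-$\ell$ windows containing $j$, each endpoint ranges over at most $2^\ell\le2g_{\ell,0}$ consecutive integers. It therefore has at most three rounded values, and $|U_j|\le9(h+1)\le9H$. Cells in $D$ have weight at least 2, so $|D|\le4H$. This bounds the support.

Since $g_{\ell,0}/g_{\ell,r}\le2^{2^r}$, a level-0 cell is refined by at most $4^{2^r}$ cells of level $r$. For fixed $j$, the number of allowed sets $D$ is thus at most

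$$\sum_D8^{\,8H-\mathrm{weight}(D)}\le8^{8H}\exp\Big(9H\sum_{r\ge1}4^{2^r}8^{-2^r}\Big)\le8^{8H}e^{3H}\le e^{20H}.$$

There are $T\le e^H$ choices of $j$.

*Construction.* Consider each missed window $W$ with $j\notin W$ and $\mathrm{cell}_0(W)\in U_j$. Let $r(W)\ge1$ be the first level at which its cell does not meet $j$. This level exists because the level-$R$ cell holds only $W$. Let $D$ be the set of these cells $\mathrm{cell}_{r(W)}(W)$, and let $v=\mathbf 1_{U_j}-\mathbf 1_D$.

The cells of any window form a nested chain, and those that meet $j$ form an initial segment of it. A cell of $D$ does not meet $j$, but its parent does. So a chain contains at most one cell of $D$, and only if the chain starts in $U_j$. This gives $v(W)\ge0$.

If $j\in W$, the chain starts in $U_j$ and avoids $D$, so $v(W)=1$. If $W$ was missed and $j\notin W$, the chain contains a cell of $D$ exactly when it starts in $U_j$, so $v(W)=0$.

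*Weight of $D$.* Take a window $W$ used in the construction. Let $\ell$ be its scale, $r=r(W)$, and $d\ge1$ its distance from $j$. Put $t=2^{r-1}$.

Some window containing $j$ shares the level-$(r-1)$ cell of $W$. Corresponding endpoints of the two windows differ by less than $g_{\ell,r-1}$, so $1\le d<g_{\ell,r-1}$. In particular $g_{\ell,r-1}=2^{\ell-t}$. Since $|W|>2^{\ell-1}$,

$$\sum_{i\in W}\frac1{|i-j|}\ge\ln\Big(1+\frac{|W|}d\Big)\ge\ln(1+2^{t-1})\ge\frac t2=\frac{2^r}4.$$

The last inequality is checked directly for $t=1,2$, and follows from $(t-1)\ln2\ge t/2$ for $t\ge4$. Each partition lies in at most $c$ missed windows. Summing over $W$ gives

$$\mathrm{weight}(D)\le4c\sum_{i\ne j}\frac1{|i-j|}\le8c(1+\ln T)\le8H.$$

Hence $v\in\mathcal V$. $\square$

**Theorem A.7 (Privacy and accuracy of Window-SV).** *Let $T\ge16$, $\epsilon\le1$ and $\beta\le1/2$. Draw $\xi$ from Lemma A.5 for the family $\mathcal V$ above, with $\eta=\epsilon/(8(34H+\ln(4/\beta)))$. Against $c$-limited analysts, Algorithm 3 is $\epsilon$-DP and $(A,\beta)$-accurate for $k$ checks, where*

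$$A=O\!\left(\frac{c\ln(k/\beta)+\big(c\ln T+\ln(1/\beta)\big)\big(\ln\ln(T/\beta)\big)^2}{\epsilon}\right).$$

*Proof.* Fix $x\sim_jx'$ and a transcript $o$, and take $v$ from Lemma A.6. It depends only on $j$ and $o$. Compare the run on $(x,\xi)$ with the run on $(x',\xi+v)$, one check at a time.

- A hit is at least as likely in the second run, because its threshold rises by at least the change in $f$.
- A miss that does not read $j$ is equally likely, because neither $f$ nor the threshold changes.
- For a miss that reads $j$, the value that $\nu$ must exceed rises by at most 2. Its probability falls by a factor of at most $e^{\epsilon/(2c)}$.

So $P_x(o\mid\xi)\le e^{\epsilon/2}P_{x'}(o\mid\xi+v)$. Lemmas A.5 and A.6 give $\varphi(\xi)\le e^{\epsilon/2}\varphi(\xi+v)$. Integrating over $\xi$ yields $P_x(o)\le e^\epsilon P_{x'}(o)$.

With probability at least $1-\beta/2$, all $k$ Laplace variables have magnitude at most $(4c/\epsilon)\ln(2k/\beta)$. With probability at least $1-\beta/2$, all thresholds have magnitude at most $(R+1)\eta^{-1}\ln(1+\ln(4|\mathcal C|/\beta))$. Any $A$ exceeding the sum of these two bounds works. $\square$

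### A.5 Lower bounds

**Theorem A.8.** *Let $k\ge\max\{100,c^2,\log_2^2T\}$ and $K=\lfloor\sqrt k\rfloor$. Consider a tester that is $(A,1/4)$-accurate for $k$ checks against $c$-limited analysts, where $A>0$ and each partition has at least $\lceil2A\rceil$ rows.*

1. *Suppose it is $\epsilon$-DP, with $\epsilon\le1$, on the row domain $[K]^c\cup\{\text{blank}\}$. Then $\epsilon A\ge(c\ln K)/5$. This holds even if it accepts only window checks.*
2. *Suppose it accepts set checks on one-bit rows, and that $P_{x'}(o)\le e^\epsilon P_x(o)$ whenever $x\sim_jx'$ and $m_j(o)=0$. If $s=\lfloor\log_2(T/(96\ln(6k)))\rfloor\ge1$, then*
$$\epsilon\,\big(12A+384\ln(6k)\big)\ge s\ln K-1.$$

*Consequently, for $\epsilon\le1$, $\ A_{\rm set}=\Omega\big(\ln k\,(c+\ln(2+T/\ln k))/\epsilon\big)$.*

*Proof of 1.* For $u\in[K]^c$, let $x_u$ have $\lceil2A\rceil$ rows equal to $u$ in partition 1, with all other rows blank. The analyst goes through the pairs $(r,v)\in[c]\times[K]$ in order, stopping at the $c$th miss. For each pair it submits

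$$f(x)=\#\{\text{rows of partition 1 with }r\text{th coordinate }v\}-A.$$

On $x_u$, with probability at least $3/4$, the misses are exactly the pairs $(r,u_r)$. These $K^c$ transcripts are distinct. By group privacy, each has probability at least $\frac34e^{-\epsilon(2A+1)}$ on the blank database. Therefore $\epsilon(2A+1)\ge c\ln K-\ln(4/3)$. The claim follows from $K\ge10$ and $\epsilon\le1$.

*Proof of 2.* The analyst will halve the set of partitions $s$ times. Each halving reveals one of $K$ choices, and no miss reads the partitions that hold the ones.

*The sets.* Put $N=T2^{-s}$, so that $96\ln(6k)\le N<192\ln(6k)$. Note that $sK\le k$. Choose independent uniformly random subsets $Q_{r,v}\subseteq[T]$, for $r\in[s]$ and $v\in[K]$. For a sequence $u=(u_1,\dots,u_r)$, let

$$S_u=[T]\setminus(Q_{1,u_1}\cup\dots\cup Q_{r,u_r}).$$

Call $u\in[K]^s$ *good* if $|S_u|\le2N$ and

$$\big|\,|S_u\cap Q_{r,v}|-N/2\,\big|\le N/8\qquad\text{for all }r\text{ and all }v\ne u_r.$$

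The sizes $|S_u|$ and $|S_u\cap Q_{r,v}|$ are binomial, with means $N$ and $N/2$. By Chernoff bounds, $u$ fails to be good with probability at most $e^{-N/3}+2ke^{-N/96}\le1/2$. Fix sets for which at least $K^s/2$ sequences are good.

*The databases.* Let $b=\lceil6A/N\rceil\le\lceil2A\rceil$. For good $u$, let $x_u$ have $b$ ones in each partition of $S_u$ and zeros elsewhere. It differs from the all-zero database $x_0$ in at most $2bN\le12A+2N$ rows.

*The analyst.* In stage $r$, having recorded $w=(w_1,\dots,w_{r-1})$, the analyst tries $v=1,\dots,K$. It submits the cache check

$$W=S_w\cap Q_{r,v},\qquad f(x)=\Big|\#\{\text{ones in }W\}-\frac{bN}2\Big|-\frac{5bN}{16}.$$

At the first miss it records $w_r=v$ and moves to the next stage. It stops after stage $s$, or after a stage with no miss. Later sets avoid all earlier missed sets, so this analyst is 1-limited.

*The packing.* Run the tester on $x_u$, and suppose $w=(u_1,\dots,u_{r-1})$. Since $S_u\subseteq S_w$, the number of ones in $W$ is $b\,|S_u\cap Q_{r,v}|$.

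- If $v\ne u_r$, goodness gives $f(x_u)\le-3bN/16\le-A$.
- If $v=u_r$, the count is zero and $f(x_u)=3bN/16\ge A$.

So with probability at least $3/4$, the tester produces the transcript $o_u$ in which the analyst records $u$. No miss in $o_u$ reads a partition of $S_u$. We can therefore turn $x_u$ into $x_0$ one row at a time and apply the privacy hypothesis at each step. This gives

$$P_{x_0}(o_u)\ge\tfrac34e^{-\epsilon(12A+2N)}.$$

The transcripts $o_u$ are distinct, so $1\ge\frac38K^se^{-\epsilon(12A+2N)}$. Taking logarithms and using $\ln(8/3)<1$ proves the claim.

*The consequence.* Item 1 gives $c\ln k=O(\epsilon A_{\rm set})$. For $\epsilon\le1$, item 2 then gives

$$\max\{s,0\}\ln K\le12\epsilon A_{\rm set}+384\ln(6k)+1=O(\epsilon A_{\rm set}).$$

Finally, $\ln(2+T/\ln k)=O(1+\max\{s,0\})$. $\square$

### A.6 Turbo's calibration

**Proposition A.9.** *Let each partition have $n$ rows, and suppose $\epsilon_1=4\ln(2/\beta)/(n\alpha)\le1/2$. Let $\mathrm{err}$ be the absolute error of a cached estimate of the average of a $[0,1]$-valued query over a window $W$. Run Algorithm 1 with $\lambda=\epsilon_1$ and $p=1/4$ on the checks $f=n(\mathrm{err}-\alpha/2)$, $a=\mathbf 1_W/|W|$. Then, for each query:*

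- *The probability of a hit with $\mathrm{err}>\alpha$ is at most $0.6\beta^2$ if $W$ is fixed in advance, and at most $0.6T\beta^2$ if $W$ is chosen adaptively.*
- *An estimate with $\mathrm{err}\le\alpha/4$ misses with probability at most $\beta/2$.*

*Proof.* One row of $W$ changes $\mathrm{err}$ by at most $1/(n|W|)$, so the footprint is valid. Given $z$ and the history, an estimate with $\mathrm{err}>\alpha$ hits with probability at most

$$e^{-\lambda n\alpha/2+a\cdot z}=(\beta^2/4)\,e^{a\cdot z}.$$

We have $\mathbb Ee^{z_i}=3/(4-e)<2.4$. For fixed $W$, use $e^{a\cdot z}\le\sum_ia_ie^{z_i}$, which holds by convexity. For adaptive $W$, use $e^{a\cdot z}\le\sum_ie^{z_i}$.

If $\mathrm{err}\le\alpha/4$, the miss probability is at most $e^{-\lambda n\alpha/4}=\beta/2$. $\square$

At Turbo's defaults, $T=50$ and $\beta=10^{-3}$, the adaptive bound is $3\cdot10^{-5}$. This is well within the $\beta/2$ that Turbo allots to its SV branch.
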